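# Bayesian Regret Exponents for Bandits with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion analysis of Dong and Van Roy [7] bounds Bayesian regret in terms of the prior, but it does not identify how fast regret grows under a given prior. We determine this rate for Gaussian bandits whose mean reward is real-analytic in the action and the parameter. For every prior, optimal regret agrees up to logarithmic factors with a functional of rate-distortion type. For every subanalytic prior, it obeys a power law $T^{\gamma+o(1)}$. The exponent is rational if the model has an unknown baseline reward or finitely many actions. Thompson sampling falls outside this theory: we exhibit a five-armed bandit in which optimal regret is $O(\log T)$, while the regret of Thompson sampling is a power of $T$ with an irrational exponent.

## 1 Introduction

A central aim of Bayesian bandit theory is to explain how regret depends on prior knowledge. Russo and Van Roy [17] bounded the regret of Thompson sampling through the entropy of the optimal action. Dong and Van Roy [7] replaced entropy by rate-distortion, which accommodates large action sets. The worst case is now well understood for linear bandits, where the minimax rate is $d\sqrt T$ [11, 23].

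Less is known when the prior is fixed and the horizon grows. Optimal regret is of order $\log^2T$ for finitely many arms under smooth priors [12], and of order $\sqrt T$ for the linear bandit on a sphere [15]. Recent work sharpens the Gaussian linear case [22, 25]. These analyses rely on special structure. They do not say what happens in a general parametric model, such as a neural network, whose parameters may be unidentifiable. In supervised learning, Watanabe's singular learning theory [24] answers the corresponding question: the Bayesian learning curve of an analytic model is governed by a rational number, the real log canonical threshold.

In this paper, we develop a counterpart for bandits. Theorem 1 characterizes optimal Bayesian regret, prior by prior, up to logarithmic factors. Theorem 2 shows that this regret has an exponent whenever the prior is subanalytic, with no assumption of identifiability, curvature or uniqueness of the optimal action. Theorem 3 shows that the exponent is rational if the model contains an unknown intercept or has finitely many actions. Every rational in $[0,1/2]$ occurs, so the two classical rates are the ends of a spectrum.

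One might expect a similar law for Thompson sampling. With independent arms, it makes at most twice as many mistakes as any other policy [20]. Theorem 4 shows that correlated priors behave differently. Hypotheses can suppress one another cyclically, and the resulting exponent involves $\sqrt5$. Consequently, a broad class of formulas that describe optimal regret cannot describe the regret of Thompson sampling.

## 2 Problem Formulation

The action set $\mathcal A$ and the parameter set $\Theta\subset\mathbb R^d$ are compact subsets of Euclidean spaces. A parameter $\theta^*$ is drawn from a prior $\nu$. In period $t$, the agent selects $A_t$ and observes the reward $\mu(A_t,\theta^*)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. The following assumption holds throughout.

**Assumption 1.** The function $\mu$ is real-analytic on a neighborhood of $\mathcal A\times\Theta$, and $|\mu|\le1$ on $\mathcal A\times\Theta$.

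This covers linear and logistic mean rewards, and networks with analytic activations. Let $\Delta(a,\theta)=\max_{a'}\mu(a',\theta)-\mu(a,\theta)$, and define
$$\mathrm{BayesRegret}(T;\pi)=\mathbb E\sum_{t=1}^T\Delta(A_t,\theta^*),\qquad \mathcal R^*(T)=\inf_\pi\mathrm{BayesRegret}(T;\pi).$$
Thompson sampling $\pi^{\rm TS}$ draws $\theta_t$ from the posterior and plays an action optimal for $\theta_t$, with a fixed rule for ties.

We take $T\ge3$. Constants $C$ do not depend on $T$ and may change from line to line. For nonnegative functions of $T$ and possibly other variables, $f\approx g$ means that for every $k$ there is a $C$ such that
$$f\le C(\log T)^C(g+T^{-k})\quad\text{and}\quad g\le C(\log T)^C(f+T^{-k}),$$
uniformly in the other variables. All indexed families and selections are taken to be measurable.

## 3 Information Ratio and the Price of Information

The analysis of [7] partitions $\Theta$ so that an action optimal for one member of a cell is $\epsilon$-optimal for the others. If $\psi$ indexes the cell of $\theta^*$, the regret of Thompson sampling is at most
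$$\sqrt{\overline\Gamma\,I(\theta^*;\psi)\,T}+\epsilon T,$$
where $\overline\Gamma$ is an information ratio. This bound charges for all information at one rate. To obtain a converse, we let the rate vary between cells.

A *cell* is a finite measure $\rho$ on $\Theta$. Its loss and width at action $a$ are
$$L_\rho(a)=\int\Delta(a,\theta)\,\rho(d\theta),\qquad w_\rho(a)=\max_{\theta,\theta'\in\operatorname{supp}\rho}|\mu(a,\theta)-\mu(a,\theta')|.$$
The width $w_V$ of a set $V$ is defined in the same way. The *price* of the cell is
$$h_T(\rho)=\min_{a\in\mathcal A}\frac{L_\rho(a)}{1/T+w_\rho(a)^2}.$$
The price is small if some action is nearly optimal on average, or if some action is informative relative to its cost.

A *decomposition* of $\nu$ is a family of cells $\rho_z$ together with a measure $m$ on the indices, such that $\int\rho_z\,m(dz)\le\nu$. The conditional laws of $\theta^*$ given a statistic $\psi$ form an example. Define
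$$\Psi(T)=\sup_{\text{decompositions of }\nu}\int h_T(\rho_z)\,m(dz).$$
An action attaining the largest mean reward over $\operatorname{supp}\rho$ has $\Delta(a,\cdot)\le w_\rho(a)$ on that support. Hence $h_T(\rho)\le\rho(\Theta)\sqrt T/2$ and $\Psi(T)\le\sqrt T/2$.

We will use the following technical tool. For linear kernels, parts (ii) and (iii) correspond to barycentric spanners [2] and the elliptical potential lemma. Proofs omitted from the main text are in the appendices.

**Proposition 1.** *Let $F$ be real-analytic near a product $X\times Y$ of compact sets. For a bounded weight $v:Y\to[0,\infty)$, put $F_v(x)=\sup_yv(y)|F(x,y)|$. There are $N,C_0\ge1$ with the following properties.*

*(i) If $v_0\le v_1\le\dots\le v_n\le Bv_0$ with $B\ge2$, then at most $N\log B$ indices $j$ are jumps. Here $j$ is a jump if $F_{v_j}(x)>C_0F_{v_{j-1}}(x)$ for some $x$.*

*(ii) For every $v$, some set $S\subset\{v>0\}$ with $|S|\le N$ satisfies $F_v\le C_0\max_{y\in S}v(y)|F(\cdot,y)|$. In particular, for every measure $m$ on $X$ and $p\in\{1,2\}$,*
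$$\int F_v^p\,dm\le NC_0^p\,\sup_y v(y)^p\int|F(x,y)|^p\,m(dx).$$

*(iii) If $\beta\ge1$ and $\sum_{s<t}F(x_s,y_t)^2\le\beta$ for all $t\le T$, then $\sum_{t\le T}F(x_t,y_t)^2\le C\beta\log T$.*

## 4 A Rate-Distortion Characterization of Optimal Regret

The argument has two parts. An agent who is told which cell contains $\theta^*$ must still pay nearly the price of that cell. Conversely, the posteriors of any policy form a decomposition, so an agent who always takes the cheapest action pays little more than $\Psi(T)$.

**Theorem 1.** *There is a constant $C$, depending only on the model, such that for every prior,*
$$\frac{\Psi(T)}{C\log T}\le\mathcal R^*(T)\le C\,(1+\Psi(T))\log^3T.$$

**Proof.** *Lower bound.* The regret of a fixed policy is linear in the prior. It therefore suffices to show that its regret integrated against any cell $\rho$ is at least $h_T(\rho)/(C\log T)$.

Fix $\theta_0\in V=\operatorname{supp}\rho$. Choose a net of $V$ with $n\le CT^d$ points that approximates mean rewards uniformly within $1/T$. Put $\kappa=1/(2\log(4n))$. Let $\tau\le T$ be the first period with
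$$\sum_{t\le\tau}\big(1/T+w_\rho(A_t)^2\big)\ge\kappa.$$
Then $X(\theta)=\sum_{t\le\tau}\Delta(A_t,\theta)$ satisfies $\int X\,d\rho\ge\kappa h_T(\rho)$ on every path.

Consider the history up to the choice of $A_\tau$. Under $\theta_0$, its likelihood ratio for $\theta$ is
$$\Lambda(\theta)=\exp\sum_{t<\tau}\big(\delta_t\xi_t-\delta_t^2/2\big),\qquad\delta_t=\mu(A_t,\theta)-\mu(A_t,\theta_0).$$
Since $\sum_{t<\tau}\delta_t^2\le\kappa$, the event $\sum_{t<\tau}\delta_t\xi_t<-1$ has probability at most $e^{-1/(2\kappa)}=1/(4n)$ at each net point. Also, $\sum_{t\le T}|\xi_t|\le4T$ with probability at least $3/4$. Thus $\inf_V\Lambda\ge e^{-6}$ with probability at least $1/2$, and
$$\int\mathbb E_\theta[X(\theta)]\,\rho(d\theta)=\mathbb E_{\theta_0}\int\Lambda X\,d\rho\ge\tfrac12e^{-6}\kappa\,h_T(\rho).$$

*Upper bound.* Let $\hat\theta_t$ be a least-squares estimate, and let
$$\mathcal C_t=\Big\{\theta:\sum_{s<t}\big(\mu(A_s,\theta)-\mu(A_s,\hat\theta_t)\big)^2\le C\log T\Big\}.$$
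The model has polynomial covering numbers. The least-squares confidence bound of [16] therefore gives $\theta^*\in\mathcal C_t$ for all $t\le T$ with probability at least $1-1/T$.

Let $\rho_t$ be the restriction of the posterior to $\mathcal C_t$, and play an action attaining $h_t=h_T(\rho_t)$. Apply Proposition 1(iii) to the kernel $\mu(a,\theta)-\mu(a,\theta')$. It gives $\sum_tw_{\rho_t}(A_t)^2\le C\log^2T$ on every path, so the regret is at most
$$2+\mathbb E\sum_th_t\big(1/T+w_{\rho_t}(A_t)^2\big)\le2+C\log^2T\cdot\mathbb E\max_th_t.$$

Let $\sigma$ be the first period with $h_\sigma\ge x$. By optional stopping, the cells $\rho_\sigma$ on the event $\{\sigma\le T\}$ form a decomposition of $\nu$. Hence $x\,\mathbb P(\max_th_t\ge x)\le\Psi(T)$. Integrating the tail over $1\le x\le\sqrt T$ gives $\mathbb E\max_th_t\le1+\Psi(T)\log T$. ∎

**Remark.** The policy is a relative of information-directed sampling [18], and the price is a relative of the decision-estimation coefficient [10]. That coefficient describes the worst case over a model class, whereas $\Psi$ depends on the prior. The term $1/T$ lets the agent settle for a satisficing action, as in [19].

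## 5 Specializing to Subanalytic Priors

The supremum defining $\Psi$ is an infinite-dimensional packing problem. We now reduce it to finite-dimensional problems whose growth rates are constrained by real-analytic geometry.

A set or function is *definable* if it is globally subanalytic. Equivalently, it can be described using polynomials, analytic functions restricted to compact boxes, inequalities, Boolean operations and quantifiers over real variables. We use three standard facts [8].

- Definable families of nonempty sets admit definable selections.
- Members of a definable family of subsets of $\mathbb R$ have boundedly many components.
- A nonnegative definable function of $T$ is eventually zero or asymptotic to $cT^\gamma$, with $c>0$ and $\gamma\in\mathbb Q$.

**Assumption 2.** The sets $\mathcal A$ and $\Theta$ are definable. The prior is the image, under a definable map, of a bounded definable probability density on a cube.

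This includes analytic densities on compact sets cut out by analytic inequalities, point masses, and finite mixtures of these.

Call a nonnegative function of $T$ and other variables *nearly definable* if it is $O(T^C)$ and is $\approx$ a definable function.

**Proposition 2.** *Under Assumption 2, nearly definable functions are closed under sums, products, suprema and infima over definable families, and integration against $\nu$ or against Lebesgue measure on a box. They are closed under reciprocals of functions bounded below by $T^{-C}$. If $f(T)$ is nearly definable, then $1+f(T)\approx T^\gamma$ for a rational $\gamma\ge0$.*

### 5.1 Existence of the Exponent

**Theorem 2.** *Under Assumption 2, the limit*
$$\gamma=\lim_{T\to\infty}\frac{\log(1+\mathcal R^*(T))}{\log T}$$
*exists and lies in $[0,1/2]$.*

The proof repeatedly cuts $\Theta$ into thin slabs according to the mean reward of the cheapest action. A bounded number of cuts approximates $\Psi$ within any prescribed power of $T$.

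### 5.2 Rational Exponents

A finer reduction is available when the model has an intercept, such as the output bias of a network.

**Assumption 3 (unknown baseline).** We have $\theta=(\vartheta,b)$ and $\mu(a,\theta)=\mu^\circ(a,\vartheta)+b$, and $\Theta$ is a product set. Under the prior, $b$ is independent of $\vartheta$. Its density is bounded away from zero on an interval longer than $\max\mu^\circ-\min\mu^\circ$.

Gaps then depend only on $\vartheta$, whose law we denote by $\nu^\circ$. For a cell $\rho$ in the space of $\vartheta$, let $w_\rho(a,a')$ be the oscillation of $\mu^\circ(a,\cdot)-\mu^\circ(a',\cdot)$ on its support. Put
$$h_T^\circ(\rho)=\min_{a,a'}\frac{L_\rho(a)+L_\rho(a')}{1/T+w_\rho(a,a')^2},\qquad H_T(\rho)=\sup_{\rho'\le\rho}h^\circ_T(\rho').$$
Define $\Psi^\circ$ from $h^\circ$ and $\nu^\circ$ as $\Psi$ was defined from $h$ and $\nu$.

The relevant geometry is given by the pseudometric
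$$D(\vartheta,\vartheta')=\max_a\Big|\sqrt{\Delta(a,\vartheta)}-\sqrt{\Delta(a,\vartheta')}\Big|,$$
with closed balls $B(\vartheta,r)$. We blur the parameter at scale $r$ and keep a single cell from each blurred observation:
$$\nu_{x,r}(d\vartheta)=\frac{\mathbf 1\{D(\vartheta,x)\le r\}\,\nu^\circ(d\vartheta)}{T^{-d-1}+\nu^\circ(B(\vartheta,r))},\qquad\Phi(T)=\sup_{r>0}\int H_T(\nu_{x,r})\,\nu^\circ(dx).$$

**Proposition 3.** *Under Assumption 3, for every law $\nu^\circ$, we have $1+\mathcal R^*\approx1+\Psi^\circ\approx1+\Phi$.*

The main step is that cells of price $c$ per unit mass lying in a common ball of radius about $c^{-1/2}$ can be merged into one cell. This removes the packing problem and leads to the following result.

**Theorem 3.** *Let Assumption 2 hold. If Assumption 3 holds or $\mathcal A$ is finite, then $\gamma$ is rational and*
$$\frac{T^\gamma}{C(\log T)^C}\le1+\mathcal R^*(T)\le C\,T^\gamma(\log T)^C.$$

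We compute the exponent in two examples with an unknown baseline.

**Example 1 (two actions).** Let $g=\mu^\circ(1,\cdot)-\mu^\circ(0,\cdot)$, and suppose that $\nu^\circ(0<\pm g\le\epsilon)=\epsilon^{\lambda_\pm+o(1)}$ with $0<\lambda_\pm<\infty$. For positive analytic densities, $\lambda_\pm$ are the real log canonical thresholds of $g$ on the two sides of its zero set. Then
$$\gamma=\frac{(1-\min\{\lambda_+,\lambda_-\})_+}{2+|\lambda_+-\lambda_-|}.$$

To see this, note that $g$ changes sign on any cell of positive price. On such a cell, $|g|$ is at most the width $w_\rho(0,1)$. Cells of width below $1/T$ contribute $O(1)$ to $\Psi^\circ$. Those of width in $[\epsilon/2,\epsilon]$ contribute at most a constant times
$$\min\big\{T\epsilon^{1+\max\lambda_\pm+o(1)},\ \epsilon^{\min\lambda_\pm-1+o(1)}\big\}.$$
The single cell $\{|g|\le\epsilon\}$ attains this order, and optimizing over $\epsilon$ gives the formula.

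The regular case $\lambda_\pm=1$ has $\gamma=0$, in agreement with [12]. Taking $g$ proportional to $\operatorname{sign}(U)|U|^{1/\lambda}$, with $U$ uniform on $[-1,1]$ and $\lambda$ rational, produces every rational in $[0,1/2)$.

**Example 2 (a continuum of actions).** Let $\mu^\circ=-(a-\vartheta)^{2k}/2$ on $[0,1]^2$, with $\vartheta$ uniform. Then $\gamma=1/(k+1)$.

Indeed, a cell of diameter $\ell$ has price per unit mass $O(\min\{T\ell^{2k},\ell^{-2}\})$, as is seen by taking $a=a'$ in the cell or $(a,a')=(0,1)$. Intervals of length $\ell$ attain this order. If $r\ge\ell/2$ is the largest distance from $a$ or $a'$ to a point of the interval, then the mean loss is at least $r^{2k}/C$ and the width is at most $Cr^{2k-1}\ell$. The best choice is $\ell=T^{-1/(2k+2)}$.

### 5.3 Thompson Sampling

Consider a control arm $0$ with mean zero and four treatments with means $\theta_1,\dots,\theta_4$. Fix a positive integer $q$, and let
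$$G=\begin{pmatrix}2&3&3&1\\1&2&3&3\\3&1&2&3\\3&3&1&2\end{pmatrix},\qquad k_{ij}=qG_{ij}-\mathbf 1\{i=j\}.$$
The prior gives probability $1/5$ to each of five classes.

- In the null class, $\theta^*=0$, and the tie is broken in favor of the control.
- In class $i\in\{1,\dots,4\}$, the coordinates are independent, $\theta_i^*$ is positive and the others are negative. The density of $|\theta^*_j|$ is proportional to $x^{2k_{ij}-1}$ on $[0,1]$.

This problem satisfies the hypotheses of Theorem 3.

**Theorem 4.** *For every sufficiently large $q$, this problem has $\mathcal R^*(T)=O(\log T)$ and*
$$\lim_{T\to\infty}\frac{\log\mathrm{BayesRegret}(T;\pi^{\rm TS})}{\log T}=\frac1{4\sqrt5\,q}.$$

Informally, the logarithms of the pull counts under the null follow fictitious play for the matrix $G$. As in Shapley's example [21] and the three-species competition of May and Leonard [14], play cycles through ever longer phases. Here the phase lengths obey the Fibonacci recursion.

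By Proposition 2, no nearly definable function of $T$ matches this regret, even within a factor $T^{o(1)}$. Finitely many prior integrals and finite-dimensional optimizations thus suffice to describe optimal regret in this problem, but not the regret of Thompson sampling.

## 6 Conclusion

Assigning a separate price to each cell yields a rate-distortion analysis with a converse. In analytic models with subanalytic priors, it implies a power law for optimal Bayesian regret, with a rational exponent given an unknown baseline or finitely many actions. Thompson sampling can have a larger, irrational exponent.

Our constants are not explicit, and we have not determined the logarithmic factors. We also leave open whether $\gamma$ is rational with infinitely many actions and no baseline, and whether Thompson sampling always has an exponent.

## A Proof of Proposition 1

We use Weierstrass preparation, Noetherianity of convergent power series rings, and Krull's intersection theorem [5]. The normalization of Taylor coefficients follows Denef and van den Dries [6].

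*Part (i).* Call a bounded kernel *tame* if it satisfies (i) for some $N,C_0$. Tameness is preserved by the following operations.

- Restricting or reparametrizing $x$ and $y$ separately. Weights are pushed forward by taking suprema over fibers.
- Multiplying by a bounded function of $y$, or by a function whose absolute value is bounded above and away from zero.
- Taking finite unions of domains in either variable. A jump for the union is a jump for one of the pieces.

By compactness, it suffices to prove tameness near a point, which we take to be the origin. We induct on the dimension $n$ of $x$, for all dimensions of $y$ at once. When $n=0$, the $F_{v_j}$ are increasing numbers with $F_{v_j}\le BF_{v_0}$, and the claim holds with $C_0=2$.

Let $n\ge1$ and $F=\sum_\alpha c_\alpha(y)x^\alpha\not\equiv0$. Choose an irredundant finite set $c_{\alpha_1},\dots,c_{\alpha_r}$ generating the ideal of all the coefficient germs. Every truncation of $F$ in $x$ lies in the extension of this ideal. By Krull's theorem, so does $F$:
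$$F(x,y)=\sum_ic_{\alpha_i}(y)E_i(x,y),\qquad E_i\text{ analytic}.$$
The coefficient of $x^{\alpha_j}$ in $E_i(x,0)$ equals $\mathbf 1\{i=j\}$. Otherwise, comparing coefficients would express one generator in terms of the others.

Thus $E(x;u,y)=\sum_iu_iE_i(x,y)$ satisfies $E(\cdot;u,0)\not\equiv0$ for every unit vector $u$. Write $c=(c_{\alpha_i})_i$. Since $F=|c(y)|\,E(x;c(y)/|c(y)|,y)$ wherever $c(y)\ne0$, it suffices to show that $E$ is tame near each point $(0;u,0)$.

After a linear change of coordinates $x=(x',x_n)$, Weierstrass preparation writes $E$ as a nonvanishing function times
$$P(x,z)=\sum_{l=0}^ep_l(x',z)\,x_n^l,\qquad z=(u,y),$$
with analytic coefficient vector $p=(p_0,\dots,p_e)$.

For $k\le e+1$, each $k\times k$ minor of $(p(x',z_1),\dots,p(x',z_k))$ is analytic in $x'$ and $(z_1,\dots,z_k)$. By induction these minors are tame, with a common jump constant $C'$. Equip them with the product weights $\prod_iv_j(z_i)$. All but $O(\log B)$ indices $j$ are jumps for none of the minors.

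Fix such a $j$, and fix $x'$. Let $k$ be the dimension of the span of $\{p(x',z):v_0(z)>0\}$, which we may assume positive. Choose $k$ coordinates on which this span projects injectively. Choose $z_1,\dots,z_k$ attaining at least half the supremum of the corresponding minor under the weights $v_{j-1}$.

By Cramer's rule, every vector $v_j(z)p(x',z)$ is a combination of the vectors $v_{j-1}(z_i)p(x',z_i)$ with coefficients of magnitude at most $2C'$. Hence $P_{v_j}\le2(e+1)C'P_{v_{j-1}}$, and $P$ is tame.

*Part (ii).* Let $v^S$ equal $v$ on $S$ and $v/(2C_0)$ elsewhere. Starting from $S=\emptyset$, add $y$ whenever $v(y)|F(x,y)|>C_0F_{v^S}(x)$ for some $x$. Each addition is a jump, so the process stops after at most $N\log(2C_0)$ steps. At that point,
$$F_v\le\max\Big\{C_0\max_{y\in S}v(y)|F(\cdot,y)|,\ F_v/2\Big\}.$$
Enlarging $N$ gives the claim. The integral bound, a total-sensitivity bound in the sense of [13], follows by replacing the maximum over $S$ with a sum.

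*Part (iii).* Put $v_t(y)=(1+\sum_{s\le t}F(x_s,y)^2)^{-1/2}$. It suffices to show that $\sum_tF_{v_{t-1}}(x_t)^2=O(\log T)$.

Let $t_0=0$. Let $t_j$ be the first later time $t$ at which $F_{v_{t_{j-1}}}>C_0F_{v_t}$ somewhere, and end the list with $T+1$. Applying (i) in reverse order shows that the list has length $O(\log T)$. By (ii),
$$\sum_{t_{j-1}<t<t_j}F_{v_{t-1}}(x_t)^2\le C_0^2\sum_{t<t_j}F_{v_{t_j-1}}(x_t)^2\le NC_0^4.$$
Each remaining term is at most $\sup F^2$. ∎

## B Proof of Proposition 2

Only integration requires an argument. Exact descriptions of subanalytic integrals are known [4], but a simple estimate suffices here.

Let $f(z,x)\in[0,1]$ be definable, with $x\in[0,1]$. Put
$$\tilde f(z)=\sup_{0<s\le1}s\,|\{x:f(z,x)\ge s\}|.$$
This function is definable, because each level set is a union of boundedly many intervals. Integrating over levels gives
$$\tilde f(z)\le\int_0^1f(z,x)\,dx\le T^{-k}+k\,\tilde f(z)\log T\qquad\text{for every }k>0.$$
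Rescaling and iterating handles polynomially bounded functions on boxes. By Assumption 2, integration against $\nu$ is a special case. The last assertion follows from the growth of definable functions of one variable. ∎

## C Proof of Theorem 2

Fix a rational $\eta>0$, and put $\epsilon=T^{-\eta}$. For a set $U\subset\Theta$, write $L_U=L_{\nu|_U}$ and $W_U(a)^2=1/T+w_U(a)^2$.

Start with $U_0=\Theta$. Given $U=U_j$, choose an action $a=a(U)$ by a rule specified below. Put $W=W_U(a)$ and $\chi(U)=L_U(a)/W^2$. Stop if $\epsilon W\le2/\sqrt T$. Otherwise, form the children
$$U^y=U\cap\{\theta:y\le\mu(a,\theta)\le y+\epsilon W\},$$
weighted by $dy/(\epsilon W)$ on a fixed bounded interval containing all relevant $y$.

Let $m_j$ be the resulting measure on sets of depth $j$. Since $\int\nu|_{U^y}\,dy/(\epsilon W)=\nu|_U$, the sets of each depth form a decomposition of $\nu$. The total mass of $m_j$ is $O(T^j)$.

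*The depth is bounded.* Apply Proposition 1 to $F=\mu(a,\theta)-\mu(a,\theta')$, with weights $\max\{\mathbf 1_{U_j\times U_j},T^{-1/2}\}$. At the chosen action, a cut reduces $F_v$ from at least $W/2$ to at most $\epsilon W$.

Between consecutive weights $v\le v'$, insert the weights $\max\{v,(2C_0)^{-i}v'\}$. Each cut then yields at least $\lfloor\log(1/(2\epsilon))/\log(2C_0)\rfloor$ jumps. There are $O(\log T)$ jumps in all. For large $T$, the depth is therefore at most some $J=J(\eta)$, whatever rule selects the actions.

*The cuts capture $\Psi$.* Fix a decomposition of $\nu$. Let $\Sigma(U)$ be the total price of its cells supported in $U$.

Cells with $1/T+w_\rho(a)^2\ge(\epsilon W)^2/4$ contribute at most $4\epsilon^{-2}\chi(U)$. At a stopping node, all cells are of this kind. Any other cell is contained in $U^y$ for a set of $y$ of length at least $\epsilon W/2$. Therefore
$$\Sigma(U)\le4\epsilon^{-2}\chi(U)+2\int\Sigma(U^y)\,\frac{dy}{\epsilon W}.$$
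Iterating gives
$$\Psi(T)\le2^{J+2}\,T^{2\eta}f_\eta(T),\qquad f_\eta=\sum_{j\le J}\int\chi\,dm_j.$$

*Choice of actions.* Intersections of at most $J$ slabs form a definable family, on which $L_U(a)/W_U(a)^2$ is nearly definable. Select $a(U)$ definably, so that it minimizes a definable approximation to within $T^{-J-1}$. Then
$$\chi(U)\le C(\log T)^C\big(h_T(\nu|_U)+T^{-J-1}\big),$$
and so $f_\eta\le C(\log T)^C(1+\Psi)$.

Moreover, $f_\eta$ is nearly definable. Hence $1+f_\eta\approx T^{\gamma_\eta}$ for some $\gamma_\eta$. By Theorem 1, the lower and upper limits of $\log(1+\mathcal R^*(T))/\log T$ both lie in $[\gamma_\eta,\gamma_\eta+2\eta]$. Since $\eta$ is arbitrary, the limit exists. It is at most $1/2$ because $\Psi(T)\le\sqrt T/2$. ∎

## D Proof of Proposition 3 and Theorem 3

We first show that expensive cells are small, and that nearby cells can be merged.

**Lemma 1.** *If $\rho$ is a probability measure with $h_T^\circ(\rho)\ge c>0$, then its support has $D$-diameter at most $6/\sqrt c$.*

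**Proof.** Write $L=L_\rho$. For $\vartheta$ in the support and all $a,a'$,
$$|\Delta(a,\vartheta)-\Delta(a',\vartheta)-L(a)+L(a')|\le w_\rho(a,a')\le\sqrt{(L(a)+L(a'))/c}.\tag{A1}$$
Let $a_0$ minimize $L$, let $\vartheta_0$ maximize $\Delta(a_0,\cdot)$ on the support, and let $a_1$ be optimal for $\vartheta_0$. Then
$$\Delta(a_0,\vartheta_0)-L(a_0)+L(a_1)\le\sqrt{2L(a_1)/c}.$$
The left side dominates both $L(a_1)$ and $\Delta(a_0,\vartheta_0)$. Both are therefore at most $r^2$, where $r=\sqrt{2/c}$.

Taking $a'=a_0$ in (A1) now gives $|\Delta(a,\vartheta)-L(a)|\le r^2+r\sqrt{L(a)}$. This implies $|\sqrt{\Delta(a,\vartheta)}-\sqrt{L(a)}|\le2r\le3/\sqrt c$. ∎

**Lemma 2.** *Let $\rho_z$ be probability measures with $h^\circ_T(\rho_z)\ge c\ge1$. Suppose they are all supported in one set of $D$-diameter at most $K/\sqrt c$, where $K\ge1$. If $m$ has total mass $M$, then*
$$H_T\Big(\int\rho_z\,m(dz)\Big)\ge\frac{cM}{CK^2\log T}.$$

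**Proof.** We remove outliers iteratively, in the spirit of [9]. Let $L_j$ be the total loss of the cells remaining after $j$ rounds, and put
$$s_j(\vartheta)=\sup_a\Delta(a,\vartheta)/L_j(a).$$
The kernel $\Delta$ is a reparametrization of $\mu^\circ(a',\vartheta)-\mu^\circ(a,\vartheta)$, so Proposition 1 applies with weights on actions. By part (ii), the integral of $s_j$ over the remaining cells is at most $NC_0$.

Run $J=\lfloor N\log(8T)\rfloor+1$ rounds. In each, remove the cells with $\int s_j\,d\rho_z>2JNC_0/M$. By Markov's inequality, a round removes mass at most $M/(2J)$, so mass at least $M/2$ always remains.

Every cell has $c/(2T)\le L_{\rho_z}\le2$. The weights $1/L_j$ therefore grow by a total factor of at most $8T$. By part (i), some round satisfies $s_{j+1}\le C_0s_j$. Keep the cells surviving that round, and write $L=L_{j+1}$. Each of them satisfies
$$L_{\rho_z}(a)\le C\log T\cdot L(a)/M\qquad\text{for all }a.\tag{A2}$$

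The diameter assumption gives $|\sqrt{L_{\rho_z}}-\sqrt{L_{\rho_{z'}}}|\le K/\sqrt c$. Together with (A2), this yields
$$|L_{\rho_z}(a)-L_{\rho_{z'}}(a)|^2\le CK^2\log T\cdot L(a)/(cM).$$
Let $\rho$ be the sum of the surviving cells. Combining the last bound with (A1) and (A2),
$$w_\rho(a,a')^2\le CK^2\log T\cdot\frac{L(a)+L(a')}{cM}.$$
Finally, $1/T\le2(L(a)+L(a'))/(cM)$, because each surviving cell has price at least $c$. ∎

**Proof of Proposition 3.** *Comparison of $\mathcal R^*$ and $\Psi^\circ$.* Group the periods into pairs, and retain only the difference of the two rewards. This observation has analytic mean $\mu^\circ(a,\vartheta)-\mu^\circ(a',\vartheta)$ and Gaussian noise. The upper-bound proof of Theorem 1 applies to it, with prices now bounded by $4T$. It gives $\mathcal R^*\le C(1+\Psi^\circ)\log^3T$.

Conversely, take a cell $\rho$ in the space of $\vartheta$, and let $a_0$ minimize $L_\rho$. Let $\rho^y$ be its image under $\vartheta\mapsto(\vartheta,y-\mu^\circ(a_0,\vartheta))$. The width of $\rho^y$ at $a$ is $w_\rho(a,a_0)$, so $h_T(\rho^y)\ge h_T^\circ(\rho)/2$.

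By Assumption 3, there is a fixed interval $I$ of positive length with $\int_I\rho^y\,dy\le C\,\rho\otimes\mathrm{Law}(b)$. Thus $\Psi^\circ\le C\Psi$, and Theorem 1 supplies the lower bound.

*Comparison of $\Psi^\circ$ and $\Phi$.* Since $\int\nu_{x,r}\,\nu^\circ(dx)\le\nu^\circ$, we have $\Phi\le\Psi^\circ$. For the converse, we use a ball-growing argument familiar from padded partitions [3].

Take a decomposition of value at least $\Psi^\circ/2$, normalized so that its cells are probability measures. Group the prices dyadically. For some $c\in[1,4T]$, the cells of price at least $c$ have mass $M$ with
$$cM\ge(\Psi^\circ-2)/(C\log T).$$
Keep only these cells. By Lemma 1, each has diameter at most $\delta=6/\sqrt c$. Choose a point $\vartheta_z$ in each support, and write $b_z(l)=\nu^\circ(B(\vartheta_z,l\delta))$.

The pseudometric $D$ is $1/2$-Hölder, so $O(T^d)$ sets of diameter $\delta$ cover the parameter space. Cells with $b_z(3)<T^{-d-1}$ therefore have total mass $O(1/T)$, and we discard them. For each remaining cell, some $j\in\{2,\dots,J\}$ satisfies $b_z(2j+1)\le2b_z(2j-1)$, where $J=O(\log T)$.

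By the triangle inequality,
$$\nu_{x,2j\delta}\ge\int\frac{\mathbf 1\{D(x,\vartheta_z)\le(2j-1)\delta\}}{2\,b_z(2j+1)}\,\rho_z\,m(dz).$$
Apply Lemma 2 with $K=24J$, integrate over $x$, and sum over $j$. We obtain
$$J\,\Phi\ge\frac{c}{CJ^2\log T}\int\sum_{j=2}^J\frac{b_z(2j-1)}{b_z(2j+1)}\,m(dz)\ge\frac{cM-C}{C\log^3T}.$$
Hence $\Psi^\circ\le C(1+\Phi)\log^5T$. ∎

**Proof of Theorem 3.** *Unknown baseline.* By Propositions 2 and 3, it suffices to show that $\Phi$ is nearly definable. The only obstacle is the supremum over measures in $H_T$.

Let $\rho'\le\rho$ have support $V$, and fix $\vartheta_0\in V$. For a pair of actions $e=(a,a')$, let $F(e,\vartheta)$ be the change in $\mu^\circ(a,\cdot)-\mu^\circ(a',\cdot)$ between $\vartheta_0$ and $\vartheta$. Proposition 1(ii) gives $\vartheta_1,\dots,\vartheta_N\in V$ such that
$$V\subset V'=\Big\{\vartheta:|F(e,\vartheta)|\le C_0\max_i|F(e,\vartheta_i)|\ \text{ for all }e\Big\}.$$
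The constants are uniform in $\vartheta_0$, since it can be included among the arguments of the kernel.

We have $w_{V'}\le2C_0w_V$. Up to a constant factor, $H_T(\rho)$ is therefore
$$\sup_{\vartheta_0,\dots,\vartheta_N}\ \min_{a,a'}\ \frac{\int_{V'}(\Delta(a,\vartheta)+\Delta(a',\vartheta))\,\rho(d\vartheta)}{1/T+w_{V'}(a,a')^2}.$$
With this substitution, $\Phi$ is built from operations covered by Proposition 2.

*Finitely many actions.* For $\epsilon\in[T^{-1/2},8]^{\mathcal A}$, let $\nu_{y,\epsilon}$ be the restriction of $\nu$ to the set where $y_a\le\mu(a,\theta)\le y_a+\epsilon_a$ for all $a$. The function
$$f(T)=\sup_\epsilon\int\min_a\frac{L_{\nu_{y,\epsilon}}(a)}{1/T+\epsilon_a^2}\,\frac{dy}{\prod_a\epsilon_a}$$
is nearly definable, and $f\le\Psi$.

Conversely, classify the cells of a decomposition by the dyadic numbers $\epsilon_a$ lying between two and four times $\max\{w_\rho(a),T^{-1/2}\}$. There are $O((\log T)^{|\mathcal A|})$ classes. A cell of class $\epsilon$ lies in the box at $y$ for a set of $y$ of volume at least $2^{-|\mathcal A|}\prod_a\epsilon_a$. It also satisfies $L_\rho(a)\ge h_T(\rho)(1/T+\epsilon_a^2)/17$ for all $a$.

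Each class thus has total price at most $Cf$. Hence $\Psi\approx f$, and Theorem 1 completes the proof. ∎

## E Proof of Theorem 4

Indices are taken modulo 4. Let $\varphi=(1+\sqrt5)/2$ and $\omega=1/(2\sqrt5)$. Constants $C_q$ may depend on $q$. The constants in Section E.1 are absolute.

### E.1 Deterministic dynamics

For $y\in\mathbb R^4$, put
$$s=\sum_iy_i,\qquad g_i=y_{i+1}+y_{i+2}-y_{i+3},\qquad u=\min_i(Gy)_i=2s+\min_ig_i.$$
The inverse relation is $5y_i=2g_i-g_{i+1}+3g_{i+2}+g_{i+3}$.

A *path* is a curve with nondecreasing coordinates, parametrized by $s$. It has *tolerance* $\beta(s)$ if, for almost every $s$, $y_i'(s)>0$ implies $g_i\le\min_jg_j+\beta(s)$.

A *corner* $(m,P,Q)$ of type $i$ is a point where $(g_i,g_{i+1},g_{i+2},g_{i+3})=(m,m,m+P,m+Q)$, with $P,Q\ge0$. At such a point, $u=9m+2(P+Q)$ and
$$(y_i,y_{i+1},y_{i+2},y_{i+3})=(m,m,m,m)+\tfrac15(3P+Q,\ 3Q-P,\ 2P-Q,\ P+2Q).$$
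Consequently,
$$\max_jy_j-\omega u=(1-9\omega)m+O(|P-\varphi Q|),\qquad\text{where }1-9\omega<0.\tag{A3}$$

**Lemma 3.** *Suppose a path leaves a corner of type $i$ with $P>100B$ and $Q>50B$, and has tolerance at most $B\ge0$ for the next $2P$ units of time. Within that time it reaches a corner of type $i+1$ with*
$$(m',P',Q')=(m,\ P+Q,\ P)+O(B'),$$
*where $B'\le B$ is the largest tolerance encountered and each error is at most $9B'$. During this phase, every coordinate except $y_{i+1}$ increases by at most $3B'$.*

**Proof.** Let $d_l$ be the increase of $y_{i+l}$ since the corner. Then
$$\begin{aligned}g_i-g_{i+1}&=d_0+d_1-2d_3,\\ g_{i+2}-g_{i+1}&=P+2d_0-d_1-d_2,\\ g_{i+3}-g_{i+1}&=Q+2d_0+d_1-2d_2-d_3.\end{aligned}$$
Stop when the second difference vanishes.

While $d_3=0$, the first identity forces $d_0\le B$. The coordinate $d_2$ can start to grow only once $d_1\ge P-B$, and then $d_2\le3B$ until we stop. The third difference thus stays above $B$, so $d_3$ remains zero.

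At the stopping point, $d_1=P+2d_0-d_2$. This gives
$$m'=m+d_2-d_0,\qquad P'=P+Q+4d_0-3d_2,\qquad Q'=P+3d_0-d_2.$$
The bounds on $d_0$ and $d_2$ hold equally with $B'$ in place of $B$. ∎

**Lemma 4.** *Suppose a path starts at $0$, has tolerance at most $B\ge1$, and ends at time $S$. At its endpoint,*
$$\max_jy_j\le\omega u+O\Big(B+\sum_nB_n\Big).$$
*The sum runs over $O(\log(2+S))$ consecutive phases as in Lemma 3, possibly none, and $B_n$ is the largest tolerance in phase $n$.*

**Proof.** Let $z=\max_ig_i-\min_ig_i$, which is 2-Lipschitz in $s$. We claim that an absolute constant $K$ has the following property. If $z=KB$ at time $s_0$ and $z\ge KB$ on $[s_0,s_0+5KB]$, then the path meets a corner with $P,Q>100B$ in this interval.

Suppose not. Take counterexamples with $K\to\infty$, translate along $(1,1,1,1)$, and rescale by $KB$. A subsequence converges to a path of tolerance zero and duration 5, along which $z\ge1$, with equality at the start.

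At almost every time, the minimizing $g_i$ have equal derivatives, and only their coordinates can grow. The identity $g_i'-g_{i+1}'=y_i'+y_{i+1}'-2y_{i+3}'$ then rules out a minimizing set that is an adjacent pair or a triple. If the minimizing set is an opposite pair, both coordinates grow at rate $1/2$ and $z$ decreases.

Hence there is a unique minimizer $i$ at some moment in the first unit of time. From then on, only $y_i$ grows until a corner with $P,Q>0$ is reached, at most three units later. By Lemma 3 with $B=0$, the difference $g_i-g_{i+1}$ changes sign there. The approximating paths therefore also meet corners, with $P$ and $Q$ of order $KB$. This proves the claim.

If $z\le11KB$ at time $S$, then $y_j=S/4+O(B)$ and $u=9S/4+O(B)$, and the lemma follows.

Otherwise, apply the claim at the last time when $z=KB$. It gives a corner with $P,Q=O(B)$. There $m\ge-O(B)$, since $4m+P+Q=s\ge0$. Lemma 3 now applies repeatedly, and $P$ at least doubles every two phases. In phase $n$,
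$$P'-\varphi Q'=-(P-\varphi Q)/\varphi+O(B_n),\qquad m'\ge m-O(B_n).$$
Thus (A3) gives the bound at every corner. The final incomplete phase stays within $O(B)$ of the segment joining $(m,P,Q)$ to $(m,P+Q,P)$. Convexity of $\max_jy_j-\omega u$ finishes the proof. ∎

### E.2 Reduction to the null

An upper-confidence-bound policy [1] has zero regret under the null. In class $i$, its regret is $O(\log T/\theta_i^*)$, and $1/\theta_i^*$ is integrable. Hence $\mathcal R^*(T)=O(\log T)$.

Under Thompson sampling, $\theta_t$ and $\theta^*$ are exchangeable. Therefore
$$\mathrm{BayesRegret}(T;\pi^{\rm TS})=\sum_{t\le T}\sum_{j=1}^4\mathbb E\big[(\theta_{t,j}-\theta^*_j)\,\mathbf 1\{A_t=j,\ \theta^*\notin\text{class }j\}\big].\tag{A4}$$
On each of these events, $\theta_{t,j}>0\ge\theta_j^*$.

Let $N_j$ count the pulls of arm $j$. Outside an event of probability $O(1/T)$ per period, both $\theta_j^*$ and $\theta_{t,j}$ lie within $C\sqrt{\log T/(N_j+1)}$ of the empirical mean. A non-null parameter thus contributes at most $C\log T\sum_j1/|\theta_j^*|$, which is integrable. Writing $\mathbb E_0$ for expectation under the null,
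$$\mathrm{BayesRegret}(T;\pi^{\rm TS})\le C\sqrt{\log T}\sum_j\mathbb E_0\sqrt{N_j(T)}+C_q\log T.\tag{A5}$$

From now on we work under the null, and generate the rewards of each arm in advance. Let $S_j(n)$ be the sum of the first $n$ rewards of arm $j$, and put $Z_j(n)=S_j(n)^2/(n+1)$. For fixed $k>0$,
$$\log\int_0^1x^{2k-1}e^{\pm xS_j(n)-nx^2/2}\,dx=-k\log(n+1)+E,\qquad|E|\le Z_j(n)+C_k.\tag{A6}$$
For the upper bound, use $|xS_j(n)|\le Z_j(n)+(n+1)x^2/4$. For the lower bound, integrate over $x\le(n+1)^{-1/2}$.

Within class $j$, the posterior mean of $\theta_j$ is a ratio of two such integrals. Hence (A4) also gives
$$\mathrm{BayesRegret}(T;\pi^{\rm TS})\ge C_q^{-1}\,\mathbb E_0\sum_j\sum_{n<N_j(T)}\frac{e^{-2Z_j(n)}}{\sqrt{n+1}}.\tag{A7}$$

### E.3 The path of pull counts

Put $Z=\sum_jZ_j(N_j)$. By (A6), the posterior odds $W_i$ of class $i$ against the null satisfy
$$\Big|\log W_i+\sum_jk_{ij}\log(N_j+1)\Big|\le Z+C_q.$$
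Arm $i$ is pulled with probability $p_i=W_i/(1+\sum_jW_j)$.

Condition on all the reward sequences and on the history up to a period $t_0$. Fix $\ell\ge4$, and put $n_i=N_i+\ell$ and $r_i=p_i/n_i$. Let $\Lambda_i$ be the sum of the $r_i$ since $t_0$. For $\kappa=\pm\sqrt\ell$, the process
$$e^{-\kappa\Lambda_i}\prod_{\text{pulls of }i\text{ since }t_0}(1+\kappa/n_i)$$
is a nonnegative supermartingale. The logarithm of the product is $\kappa\log(n_i/n_i(t_0))+O(1)$. By Ville's inequality, with probability at least $1-Ce^{-\sqrt\ell}$,
$$|\log(n_i/n_i(t_0))-\Lambda_i|\le1\qquad\text{for all }i\text{ and all later periods.}\tag{A8}$$

On this event, we construct a path. Start at a point $y\ge0$ with $|y_i-q\log(N_i(t_0)+1)|\le q$. In each period, increase $y_i$ by $qr_i$, unless
$$r_i<\frac{\sum_jr_j}{(4+\sum_j\Lambda_j)^2}.$$
Interpolate linearly between periods. The largest increment is never omitted, and the omitted increments total $O(q)$. Hence
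$$|y_i-q\log(N_i+1)|\le C_q\log\ell.\tag{A9}$$

It follows that $|\log(W_i/n_i)+(Gy)_i|\le Z+C_q\log\ell$. The path therefore has tolerance
$$\beta=2Z+C_q\log\big(\ell(2+s)\big).$$
After enlarging $C_q$, its progress $\delta s\le q$ in one period also satisfies
$$e^{-u-\beta}\le\delta s\le e^{-u+\beta}.\tag{A10}$$

### E.4 Upper bound

Take $t_0=0$, $y=0$ and $\ell=\lceil4\log^2T\rceil$. Then (A8) fails with probability $O(T^{-2})$. On (A8), we have $s\le C_q\log T$.

Let $B$ be the largest tolerance through period $T$. By (A10), $e^u$ grows by at most $C_qe^B$ per period. Thus $u\le\log T+B+C_q$, and Lemma 4 gives
$$\max_jy_j\le\omega\log T+C\Big(B+\sum_nB_n\Big)+C_q.\tag{A11}$$
Here $C$ is absolute, and there are $O(\log\log T)$ phases.

It remains to control the accumulated noise. Let $Z_{j,k}$ be the maximum of $Z_j(n)$ over the block $2^k\le n+1<2^{k+1}$. A phase led by $y_j$ increases that coordinate by more than $B$. If the constant in $\beta$ is large enough, (A9) shows that such a phase more than doubles $N_j+1$. Each block is therefore in use during at most five phases.

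Consequently, $B+\sum_nB_n$ is at most $C_q(\log\log T)^2$ plus an absolute multiple of a sum of $O(\log\log T)$ distinct variables $Z_{j,k}$.

Let $2^{l/2}\zeta_{j,l}$ be the largest absolute partial sum of the rewards within block $l$. The $\zeta_{j,l}$ are independent, with $\mathbb P(\zeta_{j,l}>x)\le2e^{-x^2/2}$. By the Cauchy–Schwarz inequality,
$$Z_{j,k}\le4\sum_{l\le k}2^{-(k-l)/2}\zeta_{j,l}^2.$$
Put
$$X=\sum_j\ \sum_{l\le\log_2(T+1)}\big(\zeta_{j,l}^2-2\log\log T\big)_+.$$
Then $B+\sum_nB_n\le CX+C_q(\log\log T)^2$, with $C$ absolute. Independence also gives
$$\mathbb E_0\,e^{X/4}\le(1+2/\log T)^{O(\log T)}=O(1).$$

By (A9) and (A11), $\sqrt{N_j(T)}\le T^{\omega/(2q)+o(1)}e^{C_1X/q}$ for an absolute constant $C_1$. If $q\ge4C_1$, then (A5) bounds the regret by $T^{\omega/(2q)+o(1)}$.

### E.5 Lower bound

Fix $\ell$ so that (A8) has conditional probability at least $1/2$. By the law of the iterated logarithm, there is a constant $K_0$ such that, with positive probability,
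$$Z_j(n)\le K_0\log\log(n+3)\qquad\text{for all }j,n.$$
On this event and (A8), the tolerance is at most $C_q\log(2+s)$.

Let $L$ be large. Every finite sequence of pulls has positive probability. With positive probability, the counts at a fixed period $t_0$ are therefore $N_j=\lfloor e^{y_j/q}\rfloor$, where $y=(4L,2L,L,3L)$. This point is the corner $(0,5L,5L)$, and we start the path there. The intersection of the three events has positive probability, independent of $T$.

Apply Lemma 3 inductively on this intersection. The error in phase $n$ is at most $C_q\log(\varphi^nL)$, and the next $l$ phases amplify it by $O(\varphi^l)$. Thus, with $F_n$ the Fibonacci numbers, the $n$th corner is
$$(m_n,P_n,Q_n)=5L\,(0,F_{n+2},F_{n+1})+O(C_q\varphi^n\log L).$$
For large $L$, this estimate also verifies the hypotheses of the next phase.

Fix a small $\eta>0$. For $L$ and $n$ large, the value $u_n$ at this corner is within a factor $1\pm\eta$ of $10LF_{n+3}$. By (A3), $\max_jy_j\ge(\omega-\eta)u_n$ there. By (A10), the corner is reached within $e^{(1+o(1))u_n}$ periods.

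Now use finitely many starting values $L$, spaced by factors $1+\eta$ and spanning a factor larger than $\varphi$. For every large $T$, one of these values and some $n$ guarantee
$$(1-6\eta)\log T\le u_n\le(1-\eta)\log T.$$
With probability bounded away from zero, some arm then has $N_j(T)\ge T^{(\omega-O(\eta))/q}$, while $e^{-2Z_j(n)}\ge(\log T)^{-C}$ for all $n\le T$.

By (A7), the regret is at least $T^{(\omega-O(\eta))/(2q)-o(1)}$. Letting $\eta\to0$ matches the upper bound, and $\omega/(2q)=1/(4\sqrt5\,q)$. ∎
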